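\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\dproof}{\noindent{Proof.}\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\X}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{{}^{o}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Stationary singular controls of memory mean-field processes:
a characterisation and its relation to optimal stopping}
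\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study singular control, under partial information, of a Brownian mean-field
equation with memory. The gain and the price of an intervention may depend on
the state and on the jump size, and the price also on a delayed state; neither
depends on the law. We assume $C^1$ data with standard growth bounds, a
semimartingale condition on the gain, and moment conditions on the controls.
No concavity is assumed. A control is called stationary if admissible
perturbations of uniform size $\eps$ improve it by at most $o(\eps)$.
We obtain two results.
\begin{itemize}
\item A control is stationary if and only if it satisfies the variational
inequalities and three further pointwise conditions: a bracket condition, a
memory condition and a copositivity condition. All four are therefore necessary
for optimality.
\item For a scalar control, with an exogenous It\^o gain and the price
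evaluated at the current state after the jump, stationarity is characterised
both by a reflected advanced backward equation and by an optimal stopping
problem.
\end{itemize}
This strengthens the necessary maximum principle of Agram, Bachouch,
{\O}ksendal and Proske, turns their passage to optimal stopping into an
equivalence, and corrects both statements for controls that jump.
\end{abstract}

\section{Introduction}

Fix $T,\delta>0$ and a probability space $(\Omega,\mathcal F,\mathbb P)$
carrying a finite-dimensional Brownian motion $B$, with augmented filtration
$\mathbb F=(\mathcal F_t)$. The information of the controller is a subfiltration
$\G=(\mathcal G_t)$ satisfying the usual conditions.

Agram, Bachouch, {\O}ksendal \& Proske \cite[Theorems 5.6, 6.1, 6.2]{ABOP}
pass from an optimal singular control to variational inequalities, and from
these to a reflected backward stochastic differential equation (BSDE) and a
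stopping problem. We improve both steps.

\begin{itemize}
\item \emph{Topic 1: The first-order conditions of singular control.}

A $\G$-adapted process $\xi$ with $d$ nondecreasing components acts on a state
in $\R^n$ through
\begin{equation}\label{state}
\begin{cases}
dX(t)=b(t,\X(t))dt+\sigma(t,\X(t))dB(t)
      +\lambda(t,X(t^-),\Delta\xi(t))d\xi(t);& t\in[0,T],\\
X(t)=\alpha(t);& t\in[-\delta,0).
\end{cases}
\end{equation}
Here $M(t)$ represents the law of $X(t)$, and $\X(t)$ is the memory segment of
$(X,M)$. We call $\lambda$ the gain. The controller maximises
\begin{equation}\label{perf}
\begin{split}
J(\xi)=\E\Big[&\int_0^Tf(t,\X(t))dt+g(X(T),M(T))\\
&+\int_0^Th\big(t,X(t^-),X((t-\delta)^-),\Delta\xi(t)\big)\cdot d\xi(t)\Big],
\end{split}
\end{equation}
where $h$ is the price. The model of \cite{ABOP} has $d=1$,
$\lambda=\lambda(t)$ and $h(t,x,y,a)=h_0(t,x+\lambda(t)a)$.

Convex perturbations of a control lead to variational inequalities. We use all
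perturbations that are small in the uniform norm, including rapidly oscillating
ones. Under assumptions (A1)--(A3) below, Theorem~\ref{main} shows that they
yield three more conditions, and that the four conditions together are
equivalent to stationarity. Only the first-order adjoint process is involved.
One of the extra conditions is already nontrivial in the model of \cite{ABOP}.
\end{itemize}

Maximum principles for singular controls go back to Cadenillas \& Haussmann
\cite{CH} and Bahlali \& Mezerdi \cite{BM}. State-dependent singular
coefficients are treated by Dufour \& Miller \cite{DuM}, {\O}ksendal \& Sulem
\cite{OS}, Hu, {\O}ksendal \& Sulem \cite{HOS} and, in infinite dimensions, Hu,
Liu \& Tang \cite{HLT}. Of these, \cite{OS} is closest to us: it allows partial
information and takes account of the jumps of the control. In the recent
mean-field results of Bo, Wang \& Yu \cite{BWY} and Amato, Cannerozzi \&
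Ferrari \cite{ACF}, the gain and the price depend on time only. Our bracket
condition is a stochastic version of Goh's condition \cite{Goh}. Deterministic
versions for impulsive and constrained controls are due to Aronna, Motta \&
Rampazzo \cite{AMR} and Angrisani \& Rampazzo \cite{AR}. To our knowledge, the
three extra conditions and the converse statement are not in the literature on
singular stochastic control, even under full information and without mean-field
terms.

\begin{itemize}
\item \emph{Topic 2: Reflected BSDEs and optimal stopping.}

In \cite{ABOP} the stopping problem is derived for $\G=\mathbb F$ and a constant
gain. The process $K=\int\partial_xh_0\,d\hat\xi$ serves there as the reflecting
process, but its monotonicity is not proved. We show that monotonicity of the
continuous part of $K$ is exactly the first-order condition that the variational
inequalities miss. Jumps of $K$ before $T$ have the opposite sign and must be
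put into the reward. For the scalar model with an It\^o gain and any $\G$, this
makes stationarity equivalent to the reflected equation and to the stopping
property (Theorem~\ref{stop}). Example~\ref{counter} shows that the jump terms
cannot be left out.
\end{itemize}

Our converse statements give stationarity. We make no claim about global
optimality, or about the existence of optimal controls.

\medskip\noindent
Section 2 contains the spaces and the assumptions.

\medskip\noindent
In Section 3 we solve the state equation and the advanced adjoint equation.

\medskip\noindent
Section 4 is devoted to the characterisation of stationary controls.

\medskip\noindent
Section 5 applies it to reflected BSDEs and optimal stopping.

\section{A Hilbert space for the memory and the law}

As in \cite{ABOP}, laws are regarded as points of a Hilbert space. Let
$\mathcal M$ be a separable real Hilbert space, let $\chi:\R^n\to\mathcal M$ be
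$C^1$ with bounded derivative, and let $\nu$ be a finite measure on
$[0,\delta]$. Put
\[
M(t)=\E[\chi(X(t))],\qquad
\X(t)=\big(X(t-s),M(t-s)\big)_{s\in[0,\delta]}\in
\mathbb H:=L^2(\nu;\R^n\times\mathcal M).
\]
For example, take $\chi(x)=(y\mapsto e^{-ix\cdot y})$ in $L^2(e^{-|y|^2}dy)$.
This gives the Fourier norm used in the proof of \cite[Lemma 2.5]{ABOP}. (The
weight $(1+|y|)^{-2}$ of \cite[Definition 2.1]{ABOP} is not covered.) If $\nu$ is
Lebesgue measure plus a unit mass at $0$, then $\X(t)$ consists of the present
values and the memory segments. Further atoms give discrete delays. Dependence
on $\xi(t)$ is obtained by appending $\xi$ to the state.

\subsection{Spaces and assumptions}

Integrals $\int_0^t$ are over $[0,t]$. For a process $U$ we write
\[
U_-(t)=U(t^-),\quad \check U(t)=U(t-\delta),\quad
U^*(t)=\sup_{s\le t}|U(s)|,\quad U^*=U^*(T),
\]
and $\Var U$ is its total variation. The norm of $L^r(\mathbb P)$ is
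$\|\cdot\|_r$, and $C$ denotes constants.
\begin{itemize}
\item $\mathcal S^r$ consists of the adapted c\`adl\`ag $U$ with
$\|U^*\|_r<\infty$, and $\mathbb L^2$ of the progressive processes in
$L^2(dt\otimes\mathbb P)$.
\item $\mathcal H^r$ consists of the processes $U=U(0^-)+U^m+U^v$, where $U^m$ is
a continuous martingale, $U^v$ is adapted and c\`adl\`ag, and
$\langle U^m\rangle(T)^{1/2}+\Var U^v\in L^r$.
\item $\op U$ is the $\G$-optional projection of $U$. If $V$ is $\G$-adapted and
c\`adl\`ag and $U^*\Var V\in L^1$, then $\E\int U\,dV=\E\int\op U\,dV$. If
$U\in\mathcal S^r$ with $r>1$, then $\op U\in\mathcal S^r$. See
\cite[Chapter VI]{DM}.
\end{itemize}
The coefficients may be random. All bounds below are uniform in $(t,\omega)$.
\begin{description}
\item[(A1)] $\alpha$ is deterministic and continuous on $[-\delta,0]$. The
functions $b,\sigma,f$ are progressive and $C^1$ on $\mathbb H$, and $g$ is
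$\mathcal F_T$-measurable and $C^1$ on $\R^n\times\mathcal M$. All four are
bounded at the origin. The derivatives of $b,\sigma$ are bounded, and those of
$f,g$ have at most linear growth.
\item[(A2)] $\lambda(t,x,a)\in\R^{n\times d}$ and $h(t,x,y,a)\in\R^d$ are adapted
and $C^1$ in $(x,y,a)\in\R^n\times\R^n\times\R^d_+$. They are bounded at the
origin and have bounded derivatives. For each $\omega$, they and these
derivatives are jointly continuous in $(t,x,y,a)$.
\end{description}
Let $L$ be a Lipschitz constant of $\lambda$ in $x$ and in $a$, for the operator
norm, with $L=0$ if $\lambda$ depends on neither. The set $\Xi$ of admissible
controls consists of the $\G$-adapted c\`adl\`ag processes $\xi$ which have
nondecreasing components, vanish for $t<0$, and satisfy
\[
\E|\xi(T)|^2<\infty,\qquad \E\,e^{kL|\xi(T)|}<\infty\quad\text{for all }k.
\]
Throughout, $\hat\xi\in\Xi$ is fixed and $\hat X$ is its state.
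\begin{description}
\item[(A3)] The process $\ell(t)=\lambda(t,\hat X(t),0)$, extended by
$\lambda(0,\alpha(0),0)$ for $t<0$, belongs to $\mathcal H^r$ for every
$r<\infty$.
\end{description}
By It\^o's formula and Proposition~\ref{forward}, (A3) holds if $\lambda(t,x,0)$
is deterministic and $C^{1,2}$, with derivatives of polynomial growth.

We shall use the following elementary fact several times.

\begin{lemma}\label{null}
Let $m_k$ be random signed measures on $[0,T]$ whose total variations are
bounded in probability. Let $\psi$ be a measurable process whose paths have
one-sided limits. Then $\int\psi\,dm_k\to0$ in probability in each of the
following cases:
\begin{description}
\item[(a)] $\sup_t|m_k([0,t])|\to0$ in probability;
\item[(b)] $\sup_t|m_k(\{t\})|\to0$ in probability, and $\psi(t^+)=0$ for all
$t<T$.
\end{description}
\end{lemma}

\dproof Pass to a subsequence along which the suprema converge a.s., and divide
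$m_k$ by one plus its total variation. We may then argue pathwise with bounded
variations. The path $\psi$ is a uniform limit of step functions, and in case
(b) of functions with finite support. For these the claim is clear.\fproof

\section{Existence and uniqueness for the state and adjoint equations}

Advanced BSDEs were introduced by Peng \& Yang \cite{PY}, and adjoint equations
with finite variation drivers appear in \cite{OS,HLT}. We need both features
together with the law. The proofs use the standard method of exponential
weights.

\begin{lemma}\label{gron}
Let $U,U_0,V$ be adapted, c\`adl\`ag and zero for $t<0$. Let $V$ be
nondecreasing, and let $V(T)$ have all exponential moments. Suppose that
\[
U(t)=U_0(t)+\int_0^t\beta_1ds+\int_0^t\beta_2dB+\int_0^t\beta_3dV,
\]
where $|\beta_1(t)|+|\beta_2(t)|\le C(U^*(t)+m(t))$ and $|\beta_3|\le|U_-|$, with
$m\ge0$ bounded and deterministic. Then, for $r\ge2$ and $r'=2r$,
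\[
\|U^*(t)\|_r^{r'}\le C'\Big(\|U_0^*\|_{r'}^{r'}+\int_0^tm(s)^{r'}ds\Big).
\]
Here $C'$ depends on $V$ only through a bound for $\E e^{4rV(T)}$. If $V=0$, one
may also take $r'=r$.
\end{lemma}

\dproof Put $w=e^{-2V}$, $I=\int\beta_1ds+\int\beta_2dB$, $I_w=\int w\,dI$ and
$G(t)=\sup_{s\le t}w(s)U^*(s)$. Since $1/w$ is nondecreasing, integration by
parts gives $I^*(s)\le2I_w^*(s)/w(s)$. Also $\int_0^sdV/w_-\le1/(2w(s))$. Hence
\[
G(t)\le U_0^*+2I_w^*(t)+\tfrac12G(t),\quad\text{that is,}\quad
G(t)\le2U_0^*+4I_w^*(t).
\]
The integrands of $I_w$ are bounded by $C(G+m)$. Stop the continuous process
$I_w$ at a large level, apply the Burkholder--Davis--Gundy (BDG) and Gronwall
inequalities, and let the level tend to infinity. This bounds $\E G(t)^{r'}$ by
the asserted right-hand side. Finally use $U^*(t)\le e^{2V(T)}G(t)$ and the
Cauchy--Schwarz inequality.\fproof

\begin{proposition}\label{forward}
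Assume (A1)--(A2). For each $\xi\in\Xi$, equation \eqref{state} has a unique
solution in $\mathcal S^2$. If $L>0$, it belongs to every $\mathcal S^r$,
$r<\infty$.
\end{proposition}

\dproof Freeze a bounded measurable function $M$. In a Brownian filtration
$\Delta\xi$ is predictable and locally bounded. So \eqref{state} is an equation
driven by semimartingales, with predictable, locally bounded coefficients that
are Lipschitz in the supremum norm of the past. Such an equation has a unique
solution $X^M$ \cite[Chapter XIV]{J}.

Lemma~\ref{gron}, with $U=X^M-\alpha(0)$ on $[0,T]$ and $V=L\sum_i\xi^i$, gives
the moments. Applied to a difference, it gives
\[
\big|\E\chi(X^M(t))-\E\chi(X^{M'}(t))\big|^4
\le C\int_0^t\sup_{u\le s}|M(u)-M'(u)|^4ds.
\]
Thus an iterate of $M\mapsto\E\chi(X^M)$ is a contraction.\fproof

The regular and the singular part of the Hamiltonian are
\[
H_0(t,\mathbf x,p,q)=f+p\cdot b+q\cdot\sigma,\qquad
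\Pi(t,x,y,a,p)=\lambda(t,x,a)^\top p+h(t,x,y,a).
\]
Subscripts on $\Pi$ and $h$ denote Jacobian matrices. A hat means evaluation at
$\mathbf x=\hat\X(t)$, $x=\hat X(t^-)$, $y=\hat X((t-\delta)^-)$,
$a=\Delta\hat\xi(t)$, $p(t)$ and $q(t)$. The gradient
$\nabla\hat H_0(t)\in\mathbb H$ is a function $s\mapsto(H_x(t,s),H_m(t,s))$, which
we set to zero for $t>T$. Define
\begin{align*}
F(t)&=\int\Big(\E[H_x(t+s,s)|\mathcal F_t]
      +D\chi(\hat X(t))^\top\E[H_m(t+s,s)]\Big)\nu(ds),\\
R&=\nabla_xg(\hat X(T),\hat M(T))
      +D\chi(\hat X(T))^\top\E[\nabla_mg(\hat X(T),\hat M(T))].
\end{align*}
Let $N$ be the $\mathbb F$-dual optional projection of
$t\mapsto\int_{[\delta,(t+\delta)\wedge T]}\hat h_y^\top d\hat\xi$. Dual
projections are bounded in $L^r$ for $1\le r<\infty$ \cite[Chapter VI]{DM}, so
$\|\Var N\|_r\le C\|\hat\xi(T)\|_r$.

For $Z\in\mathcal S^2$ vanishing at negative times, put
\[
\mathbf Z(t)=\big(Z(t-s),\E[D\chi(\hat X(t-s))Z(t-s)]\big)_{s\in[0,\delta]}.
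\]
Fubini's theorem and the definition of $N$ give
\begin{equation}\label{dual}
\E\int_0^TF\cdot Z\,dt=\E\int_0^T\langle\nabla\hat H_0,\mathbf Z\rangle dt,\qquad
\E\int_0^TZ_-\cdot dN=\E\int_0^T\hat\Pi_y\check Z_-\cdot d\hat\xi .
\end{equation}
The adjoint equation is the advanced mean-field BSDE
\begin{equation}\label{adj}
dp(t)=-F(t)dt-\hat\Pi_x(t)^\top d\hat\xi(t)-dN(t)+q(t)dB(t),\qquad p(T)=R.
\end{equation}
It also defines $p(0^-)$. As in \cite{HOS}, derivatives with respect to the law
enter the equation for $p$ itself, whereas \cite{ABOP} places them in a second
equation.

\begin{theorem}
Assume (A1)--(A2). Then \eqref{adj} has a solution
$(p,q)\in\mathcal S^2\times\mathbb L^2$ for which the norm \eqref{norm} below is
finite, and there is only one such solution.
\end{theorem}

\dproof Let $V=L\sum_i\hat\xi^i$ and $w(t)=e^{8V(t)+\beta t}$ with $\beta\ge1$.
We work in the Hilbert space of optional pairs with
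\begin{equation}\label{norm}
\|(p,q)\|_w^2=\E\Big[\int_0^T|p|^2dw+\int_0^Tw|q|^2dt\Big]<\infty.
\end{equation}
The inequalities $e^z-1\ge z+z^2/2$ and $1-e^{-z}\ge z/(1+z)$, for $z\ge0$, give
\begin{equation}\label{weights}
dw\ge\beta w\,dt+w_-(8+32\Delta V)dV,\qquad
-d(1/w)\ge\frac{\beta\,dt}{w}+\frac{8\,dV}{w_-(1+8\Delta V)}.
\end{equation}
Insert a pair $(p',q')$ into $F$ and $\hat\Pi_x$, and solve \eqref{adj} by
martingale representation. This defines an affine map. The image of $(0,0)$ lies
in $\mathcal S^2\times\mathbb L^2$ and has finite norm. Indeed, for $L=0$ the
weight is bounded, and for $L>0$ the data and $w(T)$ have all moments.

The linear part sends $(p',q')$ to the solution of
\[
dp=-F'dt-u\,dV+q\,dB,\qquad p(T)=0,
\]
where $|u|\le|p'|$. Since $w$ is nondecreasing and $\E e^{8V(T)}<\infty$,
Jensen's inequality and Fubini's theorem give
\[
\E\int_0^Tw|F'|^2dt\le C_0\,\E\int_0^Tw(|p'|^2+|q'|^2)dt\le C_0\|(p',q')\|_w^2,
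\]
with $C_0$ independent of $\beta$. By \eqref{weights} and Cauchy--Schwarz,
\[
w(t)\Big(\int_t^T|F'|ds+\int_{(t,T]}|u|dV\Big)^2
\le C\Big(\int_0^Tw|F'|^2ds+\int_0^T|p'|^2dw\Big).
\]
So $p$ is well defined, and Doob's inequality gives
$\E\sup_tw(t)|p(t)|^2<\infty$.

Now apply It\^o's formula to $w|p|^2$. Up to a local martingale,
$\int|p|^2dw+\int w|q|^2dt$ is at most the integral of
\[
2w|p||F'|dt+w_-\big(2|p||p'|+|p'|^2\Delta V\big)dV
\le\tfrac14|p|^2dw+\tfrac5{32}|p'|^2dw+\tfrac8\beta w|F'|^2dt.
\]
After localisation we get
$\frac34\|(p,q)\|_w^2\le(\frac5{32}+\frac{8C_0}\beta)\|(p',q')\|_w^2$. For large
$\beta$ the map is a contraction.\fproof

\section{Stationary singular controls of memory mean-field SDEs}

\subsection{Problem statement and main result}

Write $\|\eta\|=\|\eta^*\|_\infty$.

\begin{definition}
The control $\hat\xi$ is \emph{stationary} if, as $\eps\downarrow0$,
\[
\sup\{J(\xi):\xi\in\Xi,\ \|\xi-\hat\xi\|\le\eps\}=J(\hat\xi)+o(\eps).
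\]
\end{definition}

Every optimal control is stationary, and so is every local maximiser for this
norm.

In the next formulas, derivatives without a hat are evaluated at
$(t,\hat X(t),\hat X(t-\delta),0,p(t))$. Put $P=\Pi_x\ell$ and
\begin{equation}\label{coeff}
\Phi=\op(\hat\Pi+\hat\Pi_a^\top\Delta\hat\xi),\quad
A=\op(P-P^\top),\quad W=\op(\Pi_y\check\ell),\quad Q=\op(2\Pi_a-P).
\end{equation}
Then $A,W,Q$ are c\`adl\`ag $d\times d$ matrices, bounded if $L=0$. Considering
the cases $L=0$ and $L>0$ separately, we see that
\[
\Theta:=(1+|\hat\xi(T)|)\big((1+Lp^*)(1+\ell^*)+A^*+W^*+Q^*\big)\in L^r
\quad\text{for all }r<2,
\]
and that $(1+|\hat\xi(T)|)\Phi^*\in L^1$.

Let $\gamma^i$ be the continuous part of $\hat\xi^i$, let
$\bar\gamma=\sum_i\gamma^i$, and let $u^i$ be a $\G$-optional version of
$d\gamma^i/d\bar\gamma$. The minimum of two measures is denoted by $\wedge$.

\begin{theorem}[Maximum principle]\label{main}
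Assume (A1)--(A3). Then $\hat\xi\in\Xi$ is stationary if and only if the
following hold almost surely, for all $i,j$.
\begin{description}
\item[(i)] (Variational inequalities) $\Phi^i(t)\le0$ for all $t\in[0,T]$, and
$\Phi^i\,d\hat\xi^i=0$.
\item[(ii)] (Bracket condition) $A_{ij}=0$ a.e. with respect to
$d\gamma^i\wedge d\gamma^j$.
\item[(iii)] (Memory condition) $W_{ij}=0$ a.e. with respect to
$d\gamma^i\wedge d\check\gamma^j$.
\item[(iv)] (Copositivity of $-Q$) For $d\bar\gamma$-a.e. $t$, we have
$v\cdot Q(t)v\le0$ for every $v\in\R^d_+$ supported in $\{k:u^k(t)>0\}$.
\end{description}
\end{theorem}

\begin{remark}\rm
The entry $A_{ij}$ is the projection of $(p,1)$ paired with a Lie bracket of
columns of $\binom{\lambda}{h^\top}$, taken at $a=0$. Where it is nonzero,
$d\gamma^i$ and $d\gamma^j$ must be mutually singular.

Condition (iii) has content even for $d=1$: if $W$ never vanishes, then $d\gamma$
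is singular to its own translate by $\delta$.

Condition (iv) depends on how jumps are priced. Let $\lambda=\lambda(t)$. A price
evaluated before the jump gives $Q=-\op P$, and one evaluated after the jump
gives $Q=\op P$. The average along the jump, as in Zhu \cite{Zhu}, gives $Q=0$.
The pricing of jumps is also the source of the chattering policies in
\cite{ALO}.

If $\lambda$ and $h$ depend on $(t,\omega)$ only, then (ii)--(iv) are void.
\end{remark}

The proof rests on the following expansion. Its second term is quadratic in
$\eta$, but it is of order $\eps$, because $\Var\eta$ need not be small.

\begin{proposition}\label{expand}
Assume (A1)--(A3). Uniformly over $\hat\xi+\eta\in\Xi$ with
$\|\eta\|\le\eps\le1$,
\begin{equation}\label{exp}
J(\hat\xi+\eta)-J(\hat\xi)=\E\int_0^T\Phi\cdot d\eta+\E\Lambda(\eta)+o(\eps),
\end{equation}
where
\[
\Lambda(\eta)=\int_0^T\big(\tfrac12A\eta_-+W\check\eta_-
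+\tfrac12Q\Delta\eta\big)\cdot d\eta,
\qquad|\Lambda(\eta)|\le C\eps\Theta.
\]
\end{proposition}

\dproof We argue along an arbitrary sequence of such pairs $(\eps,\eta)$ with
$\eps\to0$. Let $X$ be the state of $\xi=\hat\xi+\eta$, and put $Z=X-\hat X$. We
write $b,\sigma,\lambda,g,H_0,\Pi$ for the values along $(X,\xi,p,q)$. Since both
controls are monotone,
\[
\Var\eta+\Var\xi\le C(1+|\hat\xi(T)|).
\]
This gives the bound on $\Lambda$.

\medskip\noindent\emph{Step 1: the state.}
Put $\zeta=Z-\ell\eta$. Integration by parts gives
\begin{equation}\label{zeta}
\begin{split}
d\zeta={}&(b-\hat b)dt+(\sigma-\hat\sigma)dB-(d\ell^m)\eta_--(d\ell^v)\eta\\
&+(\hat\lambda-\ell_-)d\eta+(\lambda-\hat\lambda)d\xi.
\end{split}
\end{equation}
We have $|\hat\lambda-\ell_-|\le L|\Delta\hat\xi|$, so the fifth term has variation
at most $CL\eps|\hat\xi(T)|$. Moreover, $\lambda-\hat\lambda$ is the sum of a term
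bounded by $L|Z_-|$ and a term bounded by $2L\eps$.

Hence Lemma~\ref{gron} applies to $Z=\ell\eta+\zeta$, with $V=L\sum_i\xi^i$ and
$m(t)=\E Z^*(t)$. By (A3), $\|U_0^*\|_r\le C\eps$ for every $r$. Gronwall's lemma
gives $m\le C\eps$. The lemma and \eqref{zeta} then give
\begin{equation}\label{small}
\big\|Z^*+\zeta^*+(\zeta^m)^*+\Var\zeta^v\big\|_r\le C_r\eps,\qquad r<\infty.
\end{equation}
We claim that, in probability,
\begin{equation}\label{slow}
\frac1\eps\sup_t\Big|\int_0^t\zeta_-\,d\eta^i\Big|
+\frac1\eps\sup_t\Big|\int_0^t\check\zeta_-\,d\eta^i\Big|\longrightarrow0.
\end{equation}
By pathwise integration by parts, $\zeta^v$ contributes at most
$2\eps\Var\zeta^v$ to each integral. Divide $[0,T]$ into $k$ equal intervals
$[t_{j-1},t_j]$, and let $O_k$ be the largest oscillation of $\zeta^m$ on one of
them. Then $\zeta^m$ contributes at most $O_k\Var\eta+2k\eps(\zeta^m)^*$. By BDG,
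\eqref{zeta} and \eqref{small},
\[
\eps^{-4}\,\E O_k^4\le\frac Ck
+C\,\E\sum_j\big(\langle\ell^m\rangle(t_j)-\langle\ell^m\rangle(t_{j-1})\big)^2.
\]
The right-hand side does not depend on $\eta$ and tends to $0$ as $k\to\infty$.
Letting first $\eps\to0$ and then $k\to\infty$ proves \eqref{slow}.

\medskip\noindent\emph{Step 2: duality.}
Apply It\^o's formula to $p\cdot Z$, writing its jumps as
$p\cdot\Delta Z+Z_-\cdot\Delta p$. The stochastic integrals are martingales,
because $p,Z\in\mathcal S^2$ and $q\in\mathbb L^2$. Using \eqref{dual} we obtain
\begin{equation}\label{exact}
J(\xi)-J(\hat\xi)=\E\int_0^T\big(H_0-\hat H_0
-\langle\nabla\hat H_0,\mathbf Z\rangle\big)dt
+\E[g-\hat g-R\cdot Z(T)]+\E I,
\end{equation}
where
\[
I=\int_0^T\Pi\cdot d\xi
-\int_0^T\big(\hat\Pi+\hat\Pi_xZ_-+\hat\Pi_y\check Z_-\big)\cdot d\hat\xi.
\]
Since $D\chi$ is bounded and continuous, \eqref{small} shows that
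\[
\eps^{-1}\big(M(t)-\hat M(t)-\E[D\chi(\hat X(t))Z(t)]\big)\to0
\]
for each $t$, boundedly. Thus $\X-\hat\X-\mathbf Z=o(\eps)$ and
$\X-\hat\X=O(\eps)$ in $L^2(dt\otimes\mathbb P;\mathbb H)$.

The average of $\nabla H_0$ over the segment from $\hat\X$ to $\X$ converges to
$\nabla\hat H_0$ in the same space. Indeed, it converges in measure and is
bounded by $C(1+|p|+|q|+|\hat\X|+|\X-\hat\X|)$. So the first term of
\eqref{exact} is $o(\eps)$. The same argument applies to the second.

\medskip\noindent\emph{Step 3: the singular term.}
Write $\Pi=\hat\Pi+\hat\Pi_xZ_-+\hat\Pi_y\check Z_-+\hat\Pi_a\Delta\eta+\rho$. Then
\begin{equation}\label{I}
\begin{split}
I={}&\int_0^T(\hat\Pi+\hat\Pi_a^\top\Delta\hat\xi)\cdot d\eta\\
&+\int_0^T\big(\hat\Pi_xZ_-+\hat\Pi_y\check Z_-+\hat\Pi_a\Delta\eta\big)\cdot d\eta
+\int_0^T\rho\cdot d\xi.
\end{split}
\end{equation}
We discard four errors. Each is bounded by $C\Theta(\eps+Z^*+\zeta^*)$, which is
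uniformly integrable after division by $\eps$. It therefore suffices to show
that each is $o(\eps)$ in probability.
\begin{enumerate}
\item For each $\omega$, the derivatives of $\Pi$ are uniformly continuous on
compact sets. By \eqref{small}, $\rho^*/\eps\to0$ in probability. This removes
the last integral.
\item In the second integral we may replace $Z$ by $\ell\eta$ and $\check Z$ by
$\check\ell\check\eta$, by \eqref{slow} and Lemma~\ref{null}(a).
\item We may then replace $\hat\Pi_x\ell_-$, $\hat\Pi_y\check\ell_-$ and
$\hat\Pi_a$ by their right limits $P$, $\Pi_y\check\ell$ and $\Pi_a$. This is
Lemma~\ref{null}(b), since the atoms of $d\eta$ have size at most $2\eps$.
\item We have $\eta^j_-d\eta^i+\eta^i_-d\eta^j=d(\eta^i\eta^j)-\Delta\eta^jd\eta^i$,
and Lemma~\ref{null}(a) applies to $\eps^{-1}d(\eta^i\eta^j)$. So
$\frac12(P+P^\top)\eta_-\cdot d\eta$ may be replaced by
$-\frac12P\Delta\eta\cdot d\eta$.
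\end{enumerate}
All remaining integrators are $\G$-adapted. Taking expectations and optional
projections gives \eqref{exp}.\fproof

\subsection{A sufficient condition for stationarity}

\noindent{Proof of Theorem~\ref{main}, sufficiency.}\quad
Assume (i)--(iv). Let $\hat\xi+\eta_k\in\Xi$ with $\|\eta_k\|\le\eps_k\to0$. By
(i),
\[
\int\Phi\cdot d\eta_k=\int\Phi\cdot d(\hat\xi+\eta_k)\le0.
\]
By Proposition~\ref{expand} and Fatou's lemma, it suffices to show that
$\limsup_k\Lambda(\eta_k)/\eps_k\le0$ a.s. Fix $\omega$ and a subsequence
realising this upper limit.

Append the delayed paths as further components: $\eta_k^{d+j}=\check\eta_k^j$,
and likewise for $\hat\xi$ and $\gamma$. For $i,j\le2d$ define measures on
$[0,T]$ by
\[
\mu_k^{ij}=\eps_k^{-1}\eta_k^j(t^-)\,d\eta_k^i(t),\qquad
\kappa_k^{ij}=\eps_k^{-1}\Delta\eta_k^j(t)\,d\eta_k^i(t).
\]
They satisfy $|\mu_k^{ij}|\le|d\eta_k^i|$ and $|\kappa_k^{ij}|\le2|d\eta_k^i|$.
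Along a further subsequence, the positive and negative parts of $\mu_k^{ij}$,
$\kappa_k^{ij}$ and $d\eta_k^i$ all converge weakly. Let $\mu^{ij}$ and
$\kappa^{ij}$ be the limits of $\mu_k^{ij}$ and $\kappa_k^{ij}$.

Since $\hat\xi^i+\eta_k^i$ is nondecreasing, the continuous part of
$(d\eta_k^i)^-$ is at most $d\gamma^i$. Its atoms have total mass
\begin{equation}\label{atoms}
\sum_t(\Delta\eta_k^i(t))^-\le\sum_t\min(\Delta\hat\xi^i(t),2\eps_k)
\longrightarrow0.
\end{equation}
Now $|d\eta_k^i|=d\eta_k^i+2(d\eta_k^i)^-$, and $d\eta_k^i\to0$ weakly. So the
limit of $|d\eta_k^i|$ is at most $2\,d\gamma^i$. Consequently
\[
|\mu^{ij}|\le2\,d\gamma^i,\qquad|\kappa^{ij}|\le4\,d\gamma^i.
\]
None of the limits has atoms, so integrals of c\`adl\`ag functions converge too.
Hence
\begin{equation}\label{limit}
\lim_k\frac{\Lambda(\eta_k)}{\eps_k}=\sum_{i,j\le d}\int_0^T
\Big(\tfrac12A_{ij}\,d\mu^{ij}+W_{ij}\,d\mu^{i,d+j}
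+\tfrac12Q_{ij}\,d\kappa^{ij}\Big).
\end{equation}
Next,
$\mu_k^{ij}+\mu_k^{ji}+\kappa_k^{ji}=\eps_k^{-1}d(\eta_k^i\eta_k^j)\to0$ weakly.
Therefore $|\mu^{ij}|\le6\,d\gamma^j$ as well, and
$|\mu^{ij}|\le6\,(d\gamma^i\wedge d\gamma^j)$. By (ii) and (iii), the first two
terms in \eqref{limit} vanish.

Let $\mathcal C$ be the set of finite sums of matrices $vv^\top$ with
$v\in\R^d_+$. It is a closed convex cone, being generated by a compact convex set
of matrices of trace one. By \eqref{atoms}, we may replace each
$\Delta\eta_k^i$ by its positive part without changing the limit
$\kappa=(\kappa^{ij})_{i,j\le d}$. Thus $d\kappa/d\bar\gamma\in\mathcal C$ a.e.

The $i$th diagonal entry of this density vanishes where $u^i=0$. So, for
$d\bar\gamma$-a.e. $t$, the density is a sum of matrices $vv^\top$ with $v$ as in
(iv). The last term in \eqref{limit} is therefore nonpositive.\fproof

\subsection{A necessary maximum principle}

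Sinusoidal variations are the classical way to produce brackets. In
deterministic problems a delay can be removed by stacking the intervals of
length $\delta$, as in Guinn \cite{Gu}. Here the earlier of two variations must
be chosen without knowing whether the control will be active at the later time,
so (iii) needs a separate construction.

\medskip\noindent{Proof of Theorem~\ref{main}, necessity.}\quad
Let $\hat\xi$ be stationary. By Proposition~\ref{expand}, every admissible family
of perturbations with $\|\eta\|\le C\eps$ satisfies
\begin{equation}\label{test}
\limsup_{\eps\downarrow0}\frac1\eps\,
\E\Big[\int_0^T\Phi\cdot d\eta+\Lambda(\eta)\Big]\le0.
\end{equation}
The bound $|\Lambda(\eta)|\le C\eps\Theta$ justifies the passages to the limit
below. We write $e_i$ for the unit vectors and let $\varsigma\in\{-1,1\}$. The
auxiliary processes $\theta$ and $\vartheta$ start at zero.

\medskip\noindent\emph{Condition (i).}
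Take $\eta=\eps\one_\Gamma\one_{[\tau,T]}e_i$, where $\tau\le T$ is a
$\G$-stopping time and $\Gamma\in\mathcal G_\tau$. Then
$\E\Lambda(\eta)=O(\eps^2)$, so $\E[\one_\Gamma\Phi^i(\tau)]\le0$. The optional
section theorem gives $\Phi^i\le0$.

Similarly, $\eta=-\eps\min(\hat\xi^i,k)e_i$ gives
$\E\int\Phi^i\,d\min(\hat\xi^i,k)\ge0$. Letting $k\to\infty$ proves (i).

\medskip\noindent\emph{Condition (ii).}
Since $A$ is antisymmetric, we may assume $i\ne j$. Put
\[
d\theta=\one_{\{\varsigma A_{ij}>0\}}(d\gamma^i\wedge d\gamma^j),\qquad
\eta=\eps\sin(\theta/\eps)e_i+\varsigma\eps(\cos(\theta/\eps)-1)e_j.
\]
Then $|d\eta^k|\le d\gamma^k$ for every $k$. So $\hat\xi+\eta\in\Xi$, and
$\int\Phi\cdot d\eta=0$ by (i). By Lemma~\ref{null}(a),
\[
\frac{\Lambda(\eta)}\eps=\frac12\int_0^T|A_{ij}|(1-\cos(\theta/\eps))d\theta
\longrightarrow\frac12\int_0^T|A_{ij}|d\theta.
\]
Now \eqref{test} forces $\theta=0$, for both signs.

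\medskip\noindent\emph{Condition (iii).}
Fix $\delta\le t_0<t_1\le T$ with $t_1-t_0<\delta$. Put
\[
d\vartheta=\one_{(t_0,t_1]}d\check\gamma^j,\qquad
d\theta=\tfrac14\one_{\{\varsigma W_{ij}>0\}}(d\gamma^i\wedge d\vartheta),
\]
with $\vartheta$ constant after $t_1$. Observe that $\vartheta(t+\delta)$ is
$\mathcal G_t$-measurable. Let $z$ solve the linear equation
\[
\eps\,dz=\tfrac12\big(\sin(\vartheta/\eps)-z\big)d\theta,\qquad z(0)=0.
\]
Then $|z|\le1$ and $\eps|dz|\le d\theta\le\frac14d\vartheta$. Define
\[
\eta(t)=\varsigma\eps\sin(\vartheta(t+\delta)/\eps)e_j+\eps z(t)e_i.
\]
This process is continuous and $\G$-adapted. Its two summands move only on the
disjoint intervals $(t_0-\delta,t_1-\delta]$ and $(t_0,t_1]$, respectively. So
again $|d\eta^k|\le d\gamma^k$ for every $k$, the perturbation is admissible, and
$\int\Phi\cdot d\eta=0$.

The term of $\Lambda(\eta)$ containing $A$ equals
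$\frac12\varsigma\eps\sin(\vartheta(t_1)/\eps)\int A_{ij}\,d(\eps z)$, which is
$o(\eps)$ by Lemma~\ref{null}(a). The term containing $Q$ is zero. The term
containing $W$, divided by $\eps$, is
\begin{equation}\label{echo}
\frac12\int_0^T\psi\,\big(\sin^2(\vartheta/\eps)-z\sin(\vartheta/\eps)\big)
d\vartheta,\qquad\psi=|W_{ij}|\frac{d\theta}{d\vartheta}\ge0.
\end{equation}
On any interval $[s,t]$ we have
$\int_s^t\sin^2(\vartheta/\eps)d\vartheta\to\frac12(\vartheta(t)-\vartheta(s))$,
and integration by parts gives
\[
\Big|\int_s^tz\sin(\vartheta/\eps)d\vartheta\Big|\le2\eps+\eps\int_s^t|dz|
\le2\eps+\tfrac14(\vartheta(t)-\vartheta(s)).
\]
For fixed $\omega$, approximate $\psi$ in $L^1(d\vartheta)$ by nonnegative step
functions. It follows that the lower limit of \eqref{echo} is at least
$\frac18\int|W_{ij}|d\theta$. Fatou's lemma and \eqref{test} give $\theta=0$.
Finitely many intervals $(t_0,t_1]$ cover $(\delta,T]$, and (iii) follows.

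\medskip\noindent\emph{Condition (iv).}
Fix $v\in\mathbb Q^d_+\setminus\{0\}$. For $s\in[0,1)$ put
\[
d\theta=\one_{\{v\cdot Qv>0\}}\min_{i:v_i>0}\frac{u^i}{v_i}\,d\bar\gamma,\qquad
\theta_{\eps,s}=\eps\lfloor\theta/\eps+s\rfloor,\qquad
\eta=(\theta_{\eps,s}-\theta)v.
\]
This replaces a continuous portion of the control by a staircase. The
perturbation is admissible, since $v_i\,d\theta\le d\gamma^i$, and
$\|\eta\|\le\eps|v|\max(s,1-s)$.

We have $\int_0^1\theta_{\eps,s}\,ds=\theta$. By (i), $v\cdot\Phi\le0$ and
$\int v\cdot\Phi\,d\theta=0$. Tonelli's theorem then shows that
$\E\int v\cdot\Phi\,d\theta_{\eps,s}=0$ for a.e. $s$. Choose such an $s$ for each
$\eps$, so that $\E\int\Phi\cdot d\eta=0$.

The term of $\Lambda(\eta)$ containing $A$ vanishes, because $\eta$ is parallel to
$v$. The term containing $W$ is $o(\eps)$ a.s. Indeed, (iii) is already proved,
so the argument following \eqref{limit} shows that every subsequential limit of
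this term, divided by $\eps$, is zero. All jumps of $\theta_{\eps,s}$ equal
$\eps$. Hence, by Lemma~\ref{null}(a),
\begin{equation}\label{stairs}
\frac{\E\Lambda(\eta)}\eps=\frac12\E\int_0^Tv\cdot Qv\,d\theta_{\eps,s}+o(1)
\longrightarrow\frac12\E\int_0^Tv\cdot Qv\,d\theta.
\end{equation}
By \eqref{test}, $\theta=0$. This proves (iv) for rational $v$, and the general
case follows by density.\fproof

\begin{remark}\rm
The necessity of (i) does not require (A3). The perturbations used there have
$\Var\eta\le C\eps$. So Lemma~\ref{gron} gives $\|Z^*\|_r=O(\eps)$ directly, and
the second integral in \eqref{I} is $O(\eps^2)$ in $L^1$.
\end{remark}

For a scalar control we can compute how much the variational inequalities
overlook.

\begin{corollary}\label{slope}
Assume (A1)--(A3). Let $d=1$, let $h$ be independent of $y$, and suppose that (i)
holds. Then
\[
\sup_{\xi\in\Xi,\ \|\xi-\hat\xi\|\le\eps}J(\xi)
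=J(\hat\xi)+\eps\,\E\int_0^TQ^+d\gamma+o(\eps).
\]
\end{corollary}

\dproof Here $A=W=0$. In the sufficiency proof, the limit of
$(d\eta_k)^+=d\eta_k+(d\eta_k)^-$ is at most $d\gamma$. With \eqref{atoms} this
gives $0\le\kappa\le2\,d\gamma$, and \eqref{limit} yields the upper bound.

For the lower bound fix $s_0\in(\frac12,1)$. Use \eqref{stairs} with $v=1$, step
size $\eps/s_0$ and $s\in[\frac12,s_0]$. Then let $s_0\downarrow\frac12$.\fproof

\begin{example}\rm
None of (ii)--(iv) follows from the other three conditions. Take $n=d$, $T=2$,
$\delta=1$, $\alpha=b=\sigma=g=0$ and $\lambda$ the identity matrix, so that
$X=\xi$. Let $\nu$ be the unit mass at $0$, and let $\hat\xi^i(t)=t$. In each
case below $p=0$ and $\Phi=0$.
\begin{enumerate}
\item If $d=2$, $h=(x_2-t,\,t-x_1)$ and $f=x_1-x_2$, then $A_{12}=2$ and only (ii)
fails.
\item If $d=1$, $h=y-(t-1)^+$ and $f=-x\one_{[0,1]}(t)$, then $W=1$ and only (iii)
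fails.
\item If $d=1$, $h=x+a-t$ and $f=-x$, then $Q=1$ and only (iv) fails.
\end{enumerate}
The third case belongs to the model of \cite{ABOP}.
\end{example}

\section{Application to reflected BSDEs and optimal stopping}

For the classical link between singular control and stopping, see Karatzas \&
Shreve \cite{KS}. Its relation to the maximum principle is developed in
\cite{OS} and by Li \& \v Zitkovi\'c \cite{LZ}. The stopping representation of a
reflected BSDE is due to El Karoui \emph{et al.} \cite{EK}, and the implication
(b)$\Rightarrow$(c) below follows their argument.

In this section we assume (A1), (A2) and the following.
\begin{description}
\item[(B)] $d=1$, and $\lambda=\lambda(t)$ satisfies
$d\lambda=\lambda_1dt+\lambda_2dB$ with bounded progressive
$\lambda_1,\lambda_2$. Moreover $h(t,x,y,a)=h_0(t,x+\lambda(t)a)$.
\end{description}
Then (A3) holds, and the last term in \eqref{perf} is
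$\int h_0(t,X(t))d\xi(t)$. We have $A=W=0$, $N=0$ and
\[
Q=\op\big(\lambda\cdot\nabla h_0(\cdot,\hat X)\big),\qquad
\Delta p=-\nabla h_0(\cdot,\hat X)\Delta\hat\xi.
\]
Define
\begin{gather*}
Y=-\op(\lambda\cdot p_-),\qquad S=\op\big(h_0(\cdot,\hat X)\big),\qquad
K(t)=-\int_0^tQ\,d\hat\xi,\\
F_0=\lambda_1\cdot p+\lambda_2\cdot q-\lambda\cdot F,\qquad
R_0=-\lambda(T)\cdot R.
\end{gather*}
The variational inequalities of \cite{ABOP} are stated for the c\`adl\`ag process
$\Psi=\op(\lambda\cdot p)+S$. From \eqref{coeff} we get
\begin{equation}\label{PhiPsi}
\Phi=S-Y=\Psi-\Delta K.
\end{equation}
Apply It\^o's formula to $\lambda\cdot p$ and project. For every $\G$-stopping
time $\varrho\le T$ we obtain
\begin{equation}\label{bsde}
Y(\varrho)=\E\Big[R_0+\int_\varrho^TF_0\,dt+K(T)-K(\varrho^-)
\,\Big|\,\mathcal G_\varrho\Big].
\end{equation}
This is the advanced BSDE under partial information. It holds for every
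$\hat\xi\in\Xi$. We write $K^c=-\int Q\,d\gamma$ for the continuous part of $K$.

\subsection{Equivalence with optimal stopping under partial information}

Let $\mathcal T_\varrho$ be the set of $\G$-stopping times with values in
$[\varrho,T]\cup\{\infty\}$, where $\infty$ means never stopping. The reward is
\[
G(\varrho,\tau)=\int_\varrho^{\tau\wedge T}F_0\,dt
+\sum_{t\in[\varrho,T],\ t<\tau}\Delta K(t)
+S(\tau)\one_{\{\tau\le T\}}+R_0\one_{\{\tau=\infty\}}.
\]
The next intervention time is
$\hat\tau_\varrho=\inf\{t\in[\varrho,T]:\hat\xi(t)>\hat\xi(\varrho^-)\}$, with
$\inf\emptyset=\infty$.

\begin{theorem}\label{stop}
Assume (A1), (A2) and (B). For $\hat\xi\in\Xi$ the following are equivalent.
\begin{description}
\item[(a)] $\hat\xi$ is stationary.
\item[(b)] Equation \eqref{bsde} is reflected at $S$, in the sense that
\[
Y\ge S,\qquad(Y-S)d\hat\xi=0,\qquad K^c\text{ is nondecreasing}.
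\]
\item[(c)] For every $\G$-stopping time $\varrho\le T$,
\[
Y(\varrho)=\esssup_{\tau\in\mathcal T_\varrho}
\E[G(\varrho,\tau)|\mathcal G_\varrho],
\]
and the supremum is attained at $\hat\tau_\varrho$.
\end{description}
\end{theorem}

\dproof By \eqref{PhiPsi}, the first two statements in (b) are condition (i) of
Theorem~\ref{main}. The third is condition (iv). So (a) and (b) are equivalent.

For $\tau\in\mathcal T_\varrho$, equation \eqref{bsde} at $\varrho$ and at
$\tau\wedge T$ gives
\begin{equation}\label{gap}
Y(\varrho)-\E[G(\varrho,\tau)|\mathcal G_\varrho]
=\E\big[K^c(\tau\wedge T)-K^c(\varrho)+(Y-S)(\tau)\one_{\{\tau\le T\}}
\,\big|\,\mathcal G_\varrho\big].
\end{equation}

Assume (b). The right-hand side is nonnegative, and $K^c$ is constant on
$[\varrho,\hat\tau_\varrho\wedge T]$. It remains to show that $\Phi(\tau)=0$ when
$\tau=\hat\tau_\varrho\le T$. This is clear if $\hat\xi$ jumps at $\tau$.
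Otherwise $\tau<T$, and $d\hat\xi$ charges every interval $(\tau,\tau+s)$. So
$\Phi(t_k)=0$ along a sequence $t_k$ decreasing strictly to $\tau$. By
\eqref{PhiPsi}, $0=\Phi(\tau^+)=\Psi(\tau)=\Phi(\tau)$. This proves (c).

Assume (c). The choice $\tau=\varrho$ and the section theorem give $Y\ge S$.

For $s<t$ take $\tau=\hat\tau_t$ in \eqref{gap}. The result is zero for
$\varrho=t$ and nonnegative for $\varrho=s$. Hence
$\E[K^c(t)-K^c(s)|\mathcal G_s]\ge0$, and $K^c$ is a continuous
$\G$-submartingale of finite variation. The martingale in its Doob--Meyer
decomposition is predictable and of finite variation, hence constant. So $K^c$
is nondecreasing.

Finally, for $z\ge0$ let $\tau_z=\inf\{t\le T:\hat\xi(t)>z\}$ and
$\varrho=\tau_z\wedge T$. On $\{\tau_z\le T\}$ we have $\hat\tau_\varrho=\tau_z$,
and \eqref{gap} gives $(Y-S)(\tau_z)=0$ a.s. on this event. Therefore
\[
\E\int_0^T(Y-S)d\hat\xi
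=\int_0^\infty\E\big[(Y-S)(\tau_z)\one_{\{\tau_z\le T\}}\big]dz=0,
\]
and (b) follows.\fproof

Suppose that only the first two statements in (b) hold. By
Corollary~\ref{slope}, the best first-order rate of improvement is then the
expected negative variation of $K^c$.

We next compare with \cite{ABOP}.

\begin{corollary}
Assume (A1), (A2) and (B), and let $\hat\xi$ be stationary.
\begin{description}
\item[(i)] On $[0,T)$ we have $\Psi\le0$ and $\Delta K\le0$.
\item[(ii)] $\Psi\,d\hat\xi=0$ if and only if $K$ has no jumps on $[0,T]$.
\item[(iii)] If $Q<0$ everywhere, then $\hat\xi$ has no jumps on $[0,T)$. If $Q>0$
everywhere, then $\hat\xi$ is a pure jump process.
\end{description}
\end{corollary}

\dproof By \eqref{PhiPsi}, $\Psi=\Phi\le0$ outside the jump times of $\hat\xi$.
Right continuity gives $\Psi\le0$ on $[0,T)$. Since $\Phi\,d\hat\xi=0$, we have
$\Psi\,d\hat\xi=\Delta K\,d\hat\xi$. This proves (i) and (ii). Part (iii) follows
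from $\Delta K=-Q\Delta\hat\xi$ and $dK^c=-Q\,d\gamma\ge0$.\fproof

Let $n=1$, $\G=\mathbb F$ and $\lambda=-\lambda_0<0$, and suppose that $K$ has no
jumps. Then (b) and (c) give the reflected equation and the stopping value of
\cite[Theorems 6.1, 6.2]{ABOP}, multiplied by $\lambda_0$ and written for the
adjoint \eqref{adj}. If $K$ jumps, those statements can fail.

\begin{example}\label{counter}\rm
Take $n=1$, $T=2$, $\alpha=b=\sigma=f=0$, $\lambda=-1$, $h_0(x)=-x$ and
$g(x)=-2x^2-2x$. Then $X=-\xi$ and
\[
J(\xi)=\E\Big[\int_0^T\xi\,d\xi-2\xi(T)^2+2\xi(T)\Big]
\le\E[2\xi(T)-\xi(T)^2]\le1.
\]
Equality holds for $\hat\xi=\one_{[1,2]}$, which is therefore optimal. We find
\[
p=1+\hat\xi,\qquad S=\hat\xi,\qquad\Psi=-1,\qquad K=-\hat\xi.
\]
Thus $\Psi\,d\hat\xi\ne0$, contrary to \cite[Theorem 5.6]{ABOP}, and $K$
decreases. Moreover $Y(0)=1$. If the jump of $K$ is left out of the reward, as in
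\cite[Theorem 6.2]{ABOP}, then waiting until the end earns $R_0=2>Y(0)$. With the
jump included it earns $1$, in agreement with Theorem~\ref{stop}.
\end{example}

\end{document}
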